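# A Universal Gaussianising Transform for Locally Stationary Volatility Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $N$ log-returns with deterministic volatility and i.i.d. innovations whose law is unknown and has no atom at zero. No moments, density or symmetry are assumed. We construct one randomised transform which maps each block of $m$ returns to a single number. Suppose that $m/\log N\to\infty$, that $m\le N^{1/3}$, and that the volatility varies little within blocks. Then the whole output approaches, in total variation, the block means of the log-volatility plus a common constant plus Gaussian white noise. The noise level asymptotically attains the Fisher information bound of the unknown law.

For polylogarithmic $m$, the log-volatility may be any Hölder function of exponent above $1/4$, with arbitrary jumps at block boundaries. A further $o(\sqrt{N/m})$ jumps at arbitrary places spoil only their own blocks.

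The result is sharp in three respects. The noise level cannot be lowered, even if the law is known. With arbitrary jumps at block boundaries, it cannot be attained with $m=O(\log N)$, even for Gaussian innovations. Below exponent $1/4$, no transform with such short blocks works uniformly in the unknown law. As an application, we obtain noise-free reconstruction without knowing the innovation law.

**Keywords:** Adaptive Estimation; Comparison of Experiments; Haar-Fisz Transform; Locally Stationary Models; Variance-Stabilizing Transforms.

## 1 Introduction

Viewed as a regression problem, the estimation of a time-varying volatility from squared log-returns has three awkward features:

1. The size of the noise is proportional to the signal.
2. The noise is skewed and often heavy-tailed.
3. Its distribution is unknown.

Most of the theory of smoothing, on the other hand, concerns additive Gaussian noise. The Haar-Fisz methodology of Fryzlewicz & Nason (2004) aims to close such gaps by transforming the data, after which any Gaussian smoother may be applied.

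Fryzlewicz, Sapatinas & Subba Rao (2005) brought this idea to piecewise constant volatility. To make the analysis tractable, they merged the transform with one particular smoother, Haar thresholding. Their rate requires all moments of the innovations and deteriorates with the kurtosis. Their noise-free reconstruction property requires the exact law of the Fisz ratios. This leaves open the question behind the methodology: is there a transform which turns returns with an *unknown* innovation law into a Gaussian regression, accurately enough for *every* procedure, and at the *best possible* noise level?

The closest results each answer a part of this question.

Grama & Nussbaum (1998, 2002) proved that regular non-Gaussian regressions, including the Gaussian variance model, are asymptotically equivalent to Gaussian ones at the Fisher noise level. Their equivalence goes in both directions, but the noise law is known and the signal has smoothness above $1/2$.

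Brown *et al.* (2008) and Cai & Zhou (2009) treated unknown noise laws by taking block medians, and the latter paper proved a Gaussian approximation in Le Cam's sense. Their blocks have length a power of $N$, the noise density must be regular, and the noise level is that of the median, which is generally inefficient.

Lou *et al.* (2024) converted single observations from certain known location families into nearly Gaussian ones. In $N$ dimensions, their guarantees need a noise variance which grows with $N$.

Finally, Beran (1974) and Stone (1975) showed that the Fisher bound is attainable with an unknown law, for a single location parameter and in the sense of weak convergence.

Our aims are:

- to construct a transform which does not use the innovation law, and whose output is close to a Gaussian regression in total variation when the volatility varies little within blocks (Theorem 3.1);
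- to show that it attains the Fisher noise level for every law without an atom at zero, using blocks only slightly longer than $\log N$ (Theorem 3.2);
- to deduce noise-free reconstruction, and a near-parametric rate under a finite fourth moment, for piecewise constant volatility (Corollary 3.1);
- to prove matching lower bounds for the noise level, the block length and the smoothness (Theorem 4.1).

Section 2 describes the model and the ideas. Section 3 gives the algorithm and its properties, and Section 4 the lower bounds. Section 5 concludes. The proofs are in three Appendices.

## 2 The model and motivation

### 2.1 The model

We observe
$$X_t=\sigma_tZ_t,\qquad t=1,\dots,N,$$
where the $\sigma_t>0$ are deterministic. In the locally stationary setting, $\sigma_t=\sigma(t/N)$.

**Assumption 2.1** *The $Z_t$ are i.i.d. and $\mathbb P(Z_t=0)=0$.*

Taking logarithms gives
$$W_t:=\log X_t^2=\mu_t+\varepsilon_t,\qquad \mu_t=\log\sigma_t^2,\qquad \varepsilon_t=\log Z_t^2. \tag{1}$$
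The law $F$ of $\varepsilon_t$ can be any probability law on $\mathbb R$. Our results therefore also apply to ordinary regression with i.i.d. errors of unknown law. Until $F$ is normalised, $\mu$ is identified only up to an additive constant.

The Fisher information of $F$ is
$$I(F)=\sup_\psi\frac{(\int\psi'\,dF)^2}{\int\psi^2\,dF}\in(0,\infty], \tag{2}$$
where $\psi$ ranges over compactly supported $C^1$ functions with $\int\psi^2dF>0$. It is finite exactly when $F$ has an absolutely continuous density $f$ with $\int f'^2/f<\infty$, and it then equals this integral (Huber, 1981, Chapter 4).

Let $N=Mm$, and divide the time axis into $M$ consecutive blocks of length $m$. Write $\bar\mu_i$ for the mean of $\mu_t$ over block $i$, and put
$$V_i=\sum_{t\in\text{block }i}(\mu_t-\bar\mu_i)^2 .$$

### 2.2 Motivation

A standard block statistic, such as a mean or a median, is typically Gaussian only up to an error polynomial in $1/m$. These errors accumulate over $M$ blocks, which is why existing constructions use long blocks. For $m$ close to $\log N$ we need a much smaller error, although $F$ is unknown and may be very irregular. We combine three ideas.

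First, we wrap the data around a circle and add noise whose density is a trigonometric polynomial. The result follows *exactly* an analytic location family, in which $F$ enters through finitely many numbers. These can be learnt from ratios of returns within blocks, where the volatility cancels, as it does in the Fisz ratio. The near-efficiency of finitely many Fourier coefficients goes back to Feuerverger & McDunnough (1981). Smoothing by added noise is used by Stone (1975) and Gupta *et al.* (2023).

Second, in a location family the error of the maximum likelihood estimator has a known law given the configuration of the sample (Fisher, 1934). We add further noise chosen to make the total error Gaussian. By Cramér's decomposition theorem, this cannot be done exactly. We show that it can be done with exponentially small error, at an arbitrarily small relative cost in variance. The strategy of solving a signed deconvolution problem and discarding its negative part is also that of Lou *et al.* (2024).

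Third, the output is then almost independent of the configuration. It follows that the main effect of an error in the estimated shape is a shift common to all blocks.

## 3 A Gaussianisation theory

Fix an integer $\ell\ge2$, the only tuning parameter apart from $m$, and let $K=\ell^2$. On the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$, densities and integrals refer to the uniform probability measure. Write $p_j=\int e^{\mathrm ijx}p(x)$ for the Fourier coefficients of $p$. Define
$$\kappa(x)=1+2\Big(1-\frac1\ell\Big)\sum_{j=1}^K\Big(1-\frac j{K+1}\Big)\cos jx .$$
This is a mixture of the Fejér density and the uniform density, so $\kappa\ge1/\ell$.

Let $\mathcal Q$ be the set of densities $p$ which are trigonometric polynomials of degree at most $K$, satisfy $p\ge1/\ell$, and have $p_1$ real with $p_1\ge1/4$. We measure distances by the Euclidean norm of $(p_1,\dots,p_K)$. The set $\mathcal Q$ is convex and compact.

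Put $J(p)=\int p'^2/p$. This function is Lipschitz on $\mathcal Q$. Since $p_1=-\int p'(x)\sin x$, the Cauchy-Schwarz inequality gives $J(p)\ge1/16$.

### 3.1 The algorithm

Suppose that $m\ge\ell(K+1)$. Let $d=\lfloor m/\{\ell(K+1)\}\rfloor$ and $n=m-d(K+1)$, so that $n\ge(1-1/\ell)m$.

1. **Wrap.** Draw independent $U_t$ with density $\kappa$, and set $\Theta_t=W_t/\ell+U_t \pmod{2\pi}$. Permute the angles within each block uniformly at random.

2. **Calibrate.** In each block, split the first $d(K+1)$ angles into $d$ tuples $(\Theta^{(0)},\dots,\Theta^{(K)})$. For $1\le j\le K$, let $T_j$ be the average, over all $Md$ tuples, of
$$\exp\{\mathrm i(j\Theta^{(0)}-\Theta^{(1)}-\dots-\Theta^{(j)})\}.$$
Put $\tilde p_1=\max(\operatorname{Re}T_1,1/16)^{1/2}$, and $\tilde p_j=T_j/\tilde p_1^{\,j}$ for $j\ge2$. Let $p$ be the projection of $\tilde p$ onto $\mathcal Q$, and set
$$s^2=\frac1{nJ(p)},\qquad \hat\tau^2=\ell^2(1+1/\ell)s^2 .$$

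3. **Locate.** In each block, denote the remaining angles by $\Theta_1,\dots,\Theta_n$, and let $\Lambda(x)=\prod_{t=1}^np(\Theta_t-x)$. Let $\hat x$ be the first maximiser of $\Lambda$ anticlockwise from $\Theta_1$.

4. **Deconvolve.** Let $g$ be the law on $(-\pi,\pi]\subset\mathbb R$ with density proportional to $y\mapsto\Lambda(\hat x-y)$. Choose a probability law $h$ on $\mathbb R$ which minimises, to within $e^{-m}$, the total variation distance
$$\mathrm{TV}\big(g*h,\;N(0,(1+1/\ell)s^2)\big).$$
Draw $H$ from $h$.

5. **Unwrap.** The output $Y_i$ of block $i$ is the point of $\ell(\hat x+H)+2\pi\ell\mathbb Z$ nearest to the median of the $W_t$ in that block.

Step 4 is a convex problem for a measure on the line. For measurability, take the first admissible $h$ in a fixed list of the finitely supported laws with rational atoms and weights. Appendix A gives an explicit Fourier formula for a law $h$ which is accurate enough for all our results.

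Let $\mathcal F_\ell$ be the set of laws which give mass at least $9/10$ to some closed interval of length $\ell/2$. Every law on $\mathbb R$ belongs to $\mathcal F_\ell$ for all large $\ell$.

**Theorem 3.1** *(Fixed tuning.) There are constants $c,C>0$, depending only on $\ell$, for which the following holds. Suppose that Assumption 2.1 holds with $F\in\mathcal F_\ell$, and that $\ell(K+1)\le m\le N^{1/3}$. Let $\mu\in\mathbb R^N$ be arbitrary, let $\mathcal E$ be any set of $k$ blocks, and put*
$$\Delta=C\Big\{Me^{-cm}+\frac1{\sqrt m}+\frac k{\sqrt M}+\Big(\sum_{i\notin\mathcal E}V_i^2\Big)^{1/2}\Big\}.$$
*On an extension of the probability space, there are a random variable $B$ and i.i.d. $N(0,1)$ variables $G_i$, independent of $(B,\hat\tau)$, such that with probability at least $1-\Delta$,*
$$Y_i=\bar\mu_i+B+\hat\tau G_i\quad\text{for all }i\notin\mathcal E, \tag{3}$$
$$|B-b|\le\frac C{\sqrt M},\qquad m\hat\tau^2\le\frac{\ell+1}{\ell-1}\cdot\frac1{I_\ell(F)}+\frac C{\sqrt M}. \tag{4}$$
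*Here $b$ and $I_\ell(F)\ge1/(16\ell^2)$ are numbers depending only on $F$ and $\ell$. For every $F$,*
$$\liminf_{\ell\to\infty}I_\ell(F)\ge I(F). \tag{5}$$

The algorithm does not need to know $\mathcal E$. Letting $\ell$ grow slowly removes all restrictions on $F$.

**Theorem 3.2** *(Adaptation to every law.) Let $m/\log N\to\infty$, $m\le N^{1/3}$ and $\delta_N\to0$. There is a sequence $\ell_N\to\infty$, depending only on the sequences $m$ and $\delta_N$, with the following property. Under Assumption 2.1, for every $F$ and every $v>1/I(F)$, the transform with $\ell=\ell_N$ satisfies*
$$\mathbb P\big\{\text{(3) holds and }m\hat\tau^2\le v\big\}\to1,$$
*uniformly over all $\mu$ and $\mathcal E$ with $k^2/M+\sum_{i\notin\mathcal E}V_i^2\le\delta_N$.*

**Remark 3.1** The block means $\bar\mu_i$ are unrestricted, so any number of jumps of any size may occur at block boundaries. If $|\mu_t-\mu_{t'}|\le L|(t-t')/N|^\gamma$ within blocks, then
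$$\sum_iV_i^2\le L^4Nm(m/N)^{4\gamma}.$$
This tends to zero when $\gamma>1/4$ and $m=N^{o(1)}$. Jumps inside blocks are handled by placing those blocks in $\mathcal E$.

**Remark 3.2** When $\mathcal E=\emptyset$, (3) is an equality of entire data sets. Any estimator, test or confidence band computed from $(Y,\hat\tau)$ has, to within $\Delta$ in total variation, the law it has in the Gaussian model. Its risk under any loss with values in $[0,1]$ changes by at most $\Delta$. The constant $B$ cancels from all contrasts, and in particular from all wavelet detail coefficients.

**Remark 3.3** By adding independent noise we may replace $\hat\tau^2$ by $v/m$. Suppose also that $\mathcal E=\emptyset$ and $\sum_iV_i\to0$, as happens for $\gamma>1/2$ and $m=N^{o(1)}$. Repeat each $Y_i$ $m$ times, and add independent $N(0,v)$ variables centred at their block means. The result approaches in total variation the full regression $\mu_t+B+\sqrt v\,G_t$, $t\le N$, because the remaining Kullback-Leibler divergence is $\sum_iV_i/(2v)$.

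**Remark 3.4** For Gaussian, Laplace and Student $t_5$ innovations, $1/I(F)$ equals $2$, $4$ and $3.2$, respectively. Averages of squared returns, on which the Haar-Fisz method is built, have noise level $\operatorname{Var}(Z_t^2)/(\mathbb EZ_t^2)^2$, which equals $2$, $5$ and $8$. For $t_4$ innovations the latter is infinite, whereas $1/I(F)=3.5$.

### 3.2 Noise-free reconstruction

We now return to the problem of Fryzlewicz *et al.* (2005). Let $N$ and $m$ be powers of two, with $m$ of order $\log^2N$.

Apply soft thresholding at level $\hat\tau\sqrt{2\log M}$ to the Haar detail coefficients of $Y$, as in Donoho & Johnstone (1994). Invert the Haar transform and truncate the result to $[\min_iY_i,\max_iY_i]$. Extend it as a constant over each block to obtain $\hat\mu_t$. Finally, put
$$\hat\sigma_t^2=e^{\hat\mu_t}\cdot\frac1N\sum_{u=1}^NX_u^2e^{-\hat\mu_u}.$$
The last factor removes the unknown constant $B$.

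**Corollary 3.1** *Fix $\ell$, and suppose that Assumption 2.1 holds with $F\in\mathcal F_\ell$.*

*(a) If $\sigma$ is constant then, with probability tending to one, $\hat\sigma_t^2=N^{-1}\sum_uX_u^2$ for all $t$.*

*(b) If $\sigma_t=\sigma(t/N)$ for a fixed positive step function with finitely many jumps, and $\mathbb EZ_t^2=1$, $\mathbb EZ_t^4<\infty$, then*
$$\frac1N\sum_{t=1}^N(\hat\sigma_t^2-\sigma_t^2)^2=O_P\Big(\frac{\log^2N}N\Big).$$

The jumps in (b) need not lie at block boundaries. The rate holds in probability, and its exponent does not depend on the kurtosis.

## 4 Optimality of the transform

Let $\mathcal C_N$ be a class of pairs $(\mu,F)$, and let $M\to\infty$. We call $\mathcal C_N$ *Gaussianisable at level* $v\in(0,\infty)$ if there are randomised maps from the data to $Y\in\mathbb R^M$ with the following property. Uniformly over $\mathcal C_N$, the vectors
$$(Y_i)_{i\le M}\qquad\text{and}\qquad\big(\bar\mu_i+\sqrt{v/m}\,G_i\big)_{i\le M},$$
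each centred at its own average, have laws at total variation distance $o(1)$. The maps may depend on $\mathcal C_N$ and need not act block by block.

With $\mathcal E=\emptyset$ and noise added as in Remark 3.3, Theorems 3.1 and 3.2 provide such maps.

**Theorem 4.1**

*(a) (Noise level.) Fix $F$ with $I(F)<\infty$. Suppose that $\mathcal C_N$ contains $(\mu,F)$ for every $\mu$ which is constant on blocks and has at most two jumps. If $\mathcal C_N$ is Gaussianisable at level $v$, then $v\ge1/I(F)$.*

*(b) (Block length.) In (a), let the innovations be Gaussian, so that $1/I(F)=2$, and let $m/\log N\to A<\infty$. If $A>0$, then*
$$v\ge A\delta^2/2>2,\qquad\text{where }\delta>0\text{ solves }e^{-\delta}-1+\delta=2/A .$$
*If $A=0$, then $\mathcal C_N$ is not Gaussianisable at any level.*

*(c) (Smoothness.) Let $0<\gamma<1/4$, $m=N^{o(1)}$ and $\ell\ge2$. The class of all $(\mu,F)$ with $F\in\mathcal F_\ell$ and $|\mu_t-\mu_{t'}|\le|(t-t')/N|^\gamma$ for all $t,t'$ is not Gaussianisable at any level.*

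Part (c) rests on the confounding of a rough signal with the noise. The same mechanism produces the exponent $1/4$ in variance estimation (Wang *et al.*, 2008).

## 5 Concluding remarks

For i.i.d. innovations without an atom at zero, and volatility which varies little within blocks, one transform produces a Gaussian regression at the optimal noise level. Not knowing the innovation law has no asymptotic cost in that level. Blocks slightly longer than $\log N$ suffice, and in general they are necessary.

The result has several limitations.

- The comparison goes from returns to Gaussian data. We prove that its noise level is optimal, but not that the returns can be recovered from the output.
- We make no Gaussian claim for a block with a large jump in its interior.
- The constants are not optimised, and $\ell_N$ comes from a diagonal argument. We make no claim about performance at ordinary sample sizes.

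It would be useful to choose $\ell$ from the data, and to allow dependent innovations.

## A Completing an analytic density to a Gaussian one

**Lemma A.1** *There are absolute constants $R_0,C_0$ for which the following holds. Let $R\ge R_0$, and let $\Phi$ be analytic near the disc $|z|\le R$. Suppose that $\Phi(0)=\Phi'(0)=0$ and that $|\Phi''-1|\le\eta\le1/10$ on the disc. Put*
$$L(w)=\int_{-R/2}^{R/2}e^{wx-\Phi(x)}dx .$$

*(i) $L$ has no zeros in $|w|\le R/16$, and $\operatorname{Re}L(0)>0$.*

*(ii) $|(\log L)''(w)-1|\le C_0(\eta+R^{-2})$ for $|w|\le R/32$.*

*(iii) $|L(\mathrm iy)|\le2Re^{-R^2/600}$ for real $y$ with $|y|\ge R/16$.*

**Proof.** Let $|w|\le R/16$. The map $z\mapsto z-\Phi'(z)+w$ is an $\eta$-contraction of the disc $|z|\le R/8$ into itself. Its fixed point $z_w$ solves $\Phi'(z_w)=w$ and is analytic in $w$. Put $\Phi^*(w)=wz_w-\Phi(z_w)$. Then $\Phi^*(0)=0$ and $(\Phi^*)''(w)=1/\Phi''(z_w)$. By Taylor's formula, for $|z|\le R$,
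$$wz-\Phi(z)=\Phi^*(w)-\tfrac12(z-z_w)^2\{1+e(z)\},\qquad|e(z)|\le\eta .$$

Move the path of integration to the polygon with vertices $-R/2$, $z_w-R/2$, $z_w+R/2$ and $R/2$. On the first and last segments,
$$\operatorname{Re}\big[(z-z_w)^2\{1+e(z)\}\big]\ge\Big(\frac{3R}8\Big)^2-\Big(\frac R8\Big)^2-\eta\Big(\frac{5R}8\Big)^2\ge\frac{R^2}{12}.$$
On the middle segment $z-z_w=x$ is real. After the factor $e^{\Phi^*(w)}$ is removed, omitting $e(z)$ changes the integral by at most
$$\int_{\mathbb R} e^{-x^2/2}(e^{\eta x^2/2}-1)\,dx\le0.06\sqrt{2\pi}.$$
Hence, if $R_0$ is large,
$$L(w)=\sqrt{2\pi}\,e^{\Phi^*(w)}\{1+\theta(w)\},$$
with $\theta$ analytic and $|\theta|\le1/2$. This proves (i). Part (ii) follows from $|(\Phi^*)''-1|\le2\eta$ and Cauchy's estimate for $\log(1+\theta)$.

For (iii), let $y\ge R/16$; the other sign is symmetric. Integrate along the other three sides of the rectangle with base $[-R/2,R/2]$ and height $R/16$. At a point $z=x+\mathrm iu$ of this path we have $0\le u\le y$, so
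$$\operatorname{Re}\{\mathrm iyz-\Phi(z)\}\le-yu+0.55u^2-0.45x^2\le-0.45(u^2+x^2)\le-R^2/600 .$$
The path has length at most $2R$. □

The next proof uses Lemma A.1 twice: first to divide by a characteristic function, and then to show that the inverse transform of the quotient is positive wherever it matters.

**Lemma A.2** *For each $\lambda\in(0,1]$ there are $\eta,c,C>0$ for which the following holds. Let $\Phi$ satisfy the assumptions of Lemma A.1 with this $\eta$, and be real on the real axis. Let $g$ be the probability density on $[-R/2,R/2]$ proportional to $e^{-\Phi}$. Then there is a probability density $h$ with*
$$\mathrm{TV}\big(g*h,N(0,1+\lambda)\big)\le Ce^{-cR^2}.$$

**Proof.** We may assume that $R$ is large in terms of $\lambda$. Let $g_0$ be the translate of $g$ with mean zero. It is supported in $[-R,R]$, and it suffices to find $h$ for $g_0$.

The characteristic function $\hat g_0(\omega)$ equals $L(\mathrm i\omega)/L(0)$ times the exponential of a linear function. By Lemma A.1, the function
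$$\Psi(\omega)=(1+\lambda)\omega^2/2+\log\hat g_0(\omega)$$
is analytic near the disc $|\omega|\le R/32$. It satisfies $\Psi(0)=\Psi'(0)=0$ and
$$|\Psi''(\omega)-\lambda|=|1-(\log L)''(\mathrm i\omega)|\le C_0(\eta+R^{-2})\le\lambda/10,$$
provided that $\eta$ is small. So Lemma A.1 applies to $z\mapsto\Psi(z/\sqrt\lambda)$, with radius $\sqrt\lambda R/32$. Denote the corresponding integral by $\tilde L$, and define
$$h_0(y)=\frac1{2\pi}\int_{-R/64}^{R/64}e^{-\mathrm i\omega y}\,\frac{e^{-(1+\lambda)\omega^2/2}}{\hat g_0(\omega)}\,d\omega=\frac{\tilde L(-\mathrm iy/\sqrt\lambda)}{2\pi\sqrt\lambda}.$$

The function $h_0$ is real on $\mathbb R$, because $\hat g_0(-\omega)=\overline{\hat g_0(\omega)}$. Put $y_0=\lambda R/512$. By (i), $h_0$ is positive at $0$ and has no zero in $[-y_0,y_0]$, so it is positive on this interval. By (iii), $|h_0|\le Ce^{-cR^2}$ outside the interval.

By Fubini's theorem,
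$$g_0*h_0(y)=\frac1{2\pi}\int_{-R/64}^{R/64}e^{-\mathrm i\omega y-(1+\lambda)\omega^2/2}d\omega .$$
This is uniformly within $Ce^{-cR^2}$ of the $N(0,1+\lambda)$ density. The same is therefore true of $g_0*h_1$, where $h_1=h_0\mathbb I_{[-y_0,y_0]}\ge0$.

Since $g_0*h_1$ vanishes outside $[-2R,2R]$, its $L_1$ distance from the normal density is also at most $Ce^{-cR^2}$, with new constants. In particular, $|\int h_1-1|\le Ce^{-cR^2}$. Take $h=h_1/\int h_1$. □

## B Properties of the transform on one block

From now on, $c$ and $C$ depend only on $\ell$ and may change between occurrences. Points of $\mathbb T$ are represented in $(-\pi,\pi]$.

Let $\mathcal A=(\Theta_t-\Theta_1)_{t\le n}$ be the configuration of a sample of angles. The estimator $\hat x$ is rotation equivariant. Hence, for a given $p$, the residuals $\Theta_t-\hat x$ and the laws $g$ and $h$ are functions of $\mathcal A$. Let $\mathcal N_p$ denote the law $N(0,(1+1/\ell)s^2)$ reduced modulo $2\pi$.

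**Lemma B.1** *(Known shape.) Let $\Theta_1,\dots,\Theta_n$ be i.i.d. with density $p\in\mathcal Q$. Run steps 3 and 4 with this $p$, and put $\xi=\hat x+H\pmod{2\pi}$. Then $\mathbb E\hat x^4\le C/n^2$, and*
$$\mathrm{TV}\big(\mathrm{Law}(\mathcal A,\xi),\ \mathrm{Law}(\mathcal A)\otimes\mathcal N_p\big)\le Ce^{-cn}. \tag{6}$$

**Proof.** We may assume that $n$ is large. Since $|p_j|\le1$ and $p\ge1/\ell$, we have $\operatorname{Re}p\ge1/(2\ell)$ on a strip $|\operatorname{Im}z|\le r_0$, where $r_0>0$ depends only on $\ell$. On this strip, $\log p$ is analytic and its first three derivatives are bounded by $C$.

Let $l_n=n^{-1}\log\Lambda$ and $l=\mathbb El_n$. Then $l''(0)=-J(p)$. By Pinsker's inequality, for $|x|\le\pi$,
$$l(0)-l(x)\ge\tfrac12\Big(\int|p-p(\cdot-x)|\Big)^2\ge\tfrac12p_1^2|1-e^{\mathrm ix}|^2\ge c_1x^2,$$
with an absolute constant $c_1>0$.

Let $D=\sup_{\mathbb T}|l_n''-l''|$. The derivative of a smooth real periodic function vanishes somewhere. Therefore
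$$\sup_{\mathbb T}|l_n'-l'|\le\pi D,\qquad D\le2\pi\int|l_n'''-l'''|.$$
Hoeffding's inequality at each point, followed by Jensen's inequality, gives $\mathbb Ee^{cnD^2}\le2$. Moreover,
$$l_n(x)-l_n(0)\le\pi D|x|-c_1x^2 . \tag{7}$$
Thus $|\hat x|\le\pi D/c_1$, which proves the moment bound.

Take $\eta$ from Lemma A.2 with $\lambda=1/\ell$. Choose a small constant $r<\min(r_0,1)$ and then a much smaller constant $u$. The event $D\le u$ has probability at least $1-2e^{-cn}$. On this event $|\hat x|\le r/4$ and, for complex $|y|\le r$,
$$|l_n''(\hat x-y)+J(p)|\le D+C(|\hat x|+r)\le\eta J(p).$$
So the function $\Phi(z)=n\{l_n(\hat x)-l_n(\hat x-sz)\}$ satisfies the assumptions of Lemma A.2, with $R=r/s\ge r\sqrt n/4$.

On the same event, (7) shows that for real $y$ with $r/2\le|y|\le\pi$,
$$l_n(\hat x-y)-l_n(\hat x)\le\pi^2u-c_1r^2/16\le-c .$$
Also $\int_{-r/2}^{r/2}e^{-\Phi(y/s)}dy\ge cs$. Hence $g$ has mass at most $Ce^{-cn}$ outside $[-r/2,r/2]$. Rescaling Lemma A.2 by $s$, we conclude that the law $h$ of step 4 satisfies
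$$\mathbb E\,\mathrm{TV}\big(g*h,N(0,(1+1/\ell)s^2)\big)\le Ce^{-cn}. \tag{8}$$

Finally, the map from the sample to $(\mathcal A,\hat x)$ preserves uniform measure on $\mathbb T^n$. The conditional density of $\hat x$ at $y$, given $\mathcal A$, is therefore proportional to $\prod_tp(\Theta_t-\hat x+y)$. In other words, the conditional law of $\hat x$ is $g$. Given $\mathcal A$, the variable $H$ is independent of $\hat x$ and has law $h$. So (8) implies (6). □

An error $\rho$ in the shape changes the law of a block by order $n\rho^2$ in $\chi^2$-divergence. The next lemma shows that, apart from a shift, it changes the output by only order $\rho^2$.

**Lemma B.2** *(Estimated shape.) Let $n\ge C$ and $p,q\in\mathcal Q$, with $\rho=\|p-q\|\le1/n$. There is a measurable choice of $\beta=\beta(p,q)$, with $|\beta|\le C\rho$, for which the following holds. Run steps 3 and 4 with $p$ on i.i.d. angles with density $q(\cdot-\alpha)$. Then the law $Q$ of $\hat x+H-\alpha-\beta\pmod{2\pi}$ does not depend on $\alpha$, and*
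$$\chi^2(Q\,\|\,Q_0)\le C\rho^2,$$
*where $Q_0$ is the law of $\xi$ in Lemma B.1.*

**Proof.** We have
$$\int q(x+\beta)\frac{p'(x)}{p(x)}=J(p)\beta+O(\beta^2+\rho).$$
Since $J(p)\ge1/16$ and $\rho$ is small, the left side has a zero in $[-C\rho,C\rho]$. Let $\beta$ be the smallest such zero, and write $q(\cdot+\beta)=p(1+u)$. Then
$$|u|+|u'|+|u''|\le C\rho,\qquad\int up=0,\qquad\int u'p=-\int up'=0. \tag{9}$$

By equivariance, $Q$ is the law of $\xi$ when the angles have density $p(1+u)$. In the rest of the proof, all expectations refer to the setting of Lemma B.1. With $\Pi=\prod_t\{1+u(\Theta_t)\}$, we have
$$\chi^2(Q\,\|\,Q_0)=\operatorname{Var}\mathbb E(\Pi\mid\xi).$$
Put $S=\sum_tu(\Theta_t)$ and $S_0=\sum_tu(\Theta_t-\hat x)$. We bound the contributions of the three terms in
$$\Pi-1=(\Pi-1-S)+(S-S_0)+S_0 .$$

*First term.* With $w=\int u^2p\le C\rho^2$, orthogonality gives
$$\mathbb E(\Pi-1-S)^2=(1+w)^n-1-nw\le Cn^2\rho^4\le C\rho^2 .$$

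*Second term.* By Taylor's formula,
$$|S-S_0|\le|\hat x|\,\Big|\sum_tu'(\Theta_t)\Big|+Cn\rho\,\hat x^2 .$$
By (9), the sum on the right has centred terms, so its fourth moment is at most $Cn^2\rho^4$. The Cauchy-Schwarz inequality and $\mathbb E\hat x^4\le C/n^2$ give $\mathbb E(S-S_0)^2\le C\rho^2$.

*Third term.* The variable $S_0$ is a function of $\mathcal A$ and is bounded by $Cn\rho$. By (6), $|\operatorname{Cov}(S_0,f(\xi))|\le Cn\rho e^{-cn}$ whenever $|f|\le1$. Thus $\mathbb E(S_0\mid\xi)-\mathbb ES_0$ has $L_1$ norm at most $Cn\rho e^{-cn}$. It is also bounded by $Cn\rho$, so its variance is at most $Cn^2\rho^2e^{-cn}\le C\rho^2$.

Conditional expectation is a contraction in $L_2$, so the three bounds prove the lemma. □

The last lemma is an elementary bound for permutation mixtures; see Han & Niles-Weed (2024) for a general theory.

**Lemma B.3** *(Variation within a block.) Let $q\in\mathcal Q$, and let $a_1,\dots,a_m$ be real numbers with sum zero and $V=\sum_ta_t^2\le1$. Draw independent angles with densities $q(\cdot-a_t)$ and permute them uniformly at random. The resulting law $P$ satisfies $\chi^2(P\,\|\,q^{\otimes m})\le CV^2$.*

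**Proof.** Put $u_t=q(\cdot-a_t)/q-1$. Taylor's formula gives $|u_t|\le C|a_t|$ and $|\sum_tu_t|\le CV$. Let $\pi$ be a uniform permutation, and take inner products in $L_2(q)$. Then
$$1+\chi^2(P\,\|\,q^{\otimes m})=\mathbb E\prod_t\{1+\langle u_t,u_{\pi(t)}\rangle\}\le\mathbb Ee^S,\qquad S=\sum_t\langle u_t,u_{\pi(t)}\rangle,$$
because every factor is nonnegative. Now $|S|\le CV$ by the Cauchy-Schwarz inequality, and $\mathbb ES=m^{-1}\|\sum_tu_t\|^2\le CV^2$. Hence $\mathbb Ee^S\le1+\mathbb ES+C\,\mathbb ES^2\le1+CV^2$. □

## C Proofs of the main results

We use the bound
$$\mathrm{TV}\Big(\bigotimes_iP_i,\bigotimes_iQ_i\Big)\le\Big\{\sum_i\chi^2(P_i\,\|\,Q_i)\Big\}^{1/2}, \tag{10}$$
which follows from Pinsker's inequality.

**Proof of Theorem 3.1.** There is nothing to prove about (3) and (4) if $\Delta\ge1$. By enlarging $C$, we may therefore assume that $m$ is large and that $V_i\le1/4$ for $i\notin\mathcal E$.

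*1. The law of the angles.* Choose $a$ with $F([a-\ell/4,a+\ell/4])\ge9/10$, and let $\varphi=\mathbb Ee^{\mathrm i(\varepsilon_t-a)/\ell}$. Then $\operatorname{Re}\varphi\ge3/4$ and $|\operatorname{Im}\varphi|\le1/3$. Put $b=a+\ell\arg\varphi$, so that $|b-a|\le\ell/2$.

Let $q$ be the density of $(\varepsilon_t-b)/\ell+U_t\pmod{2\pi}$. It is a mixture of rotations of $\kappa$, and $q_1=\kappa_1|\varphi|\ge\frac25\cdot\frac34>\frac14$. Thus $q\in\mathcal Q$. Before permutation, $\Theta_t$ has density $q(\cdot-(\mu_t+b)/\ell)$. We define
$$I_\ell(F)=J(q)/\ell^2 .$$

*2. Reduction to constant blocks.* Put $\alpha_i=(\bar\mu_i+b)/\ell$. For each $i\notin\mathcal E$, replace the permuted angles of block $i$ by i.i.d. angles with density $q(\cdot-\alpha_i)$. By Lemma B.3 and (10), this changes the joint law of all the angles by at most $C(\sum_{i\notin\mathcal E}V_i^2)^{1/2}$ in total variation. Parts 3 and 4 of the proof refer to this modified law.

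*3. Calibration.* The tuples outside $\mathcal E$ are independent. The term which each contributes to $T_j$ has mean
$$q_je^{\mathrm ij\alpha_i}\,(q_1e^{-\mathrm i\alpha_i})^j=q_jq_1^j .$$
There are $Md\ge cN$ tuples, a fraction $k/M$ of them lie in $\mathcal E$, and all terms have modulus one. The map $(T_j)\mapsto p$ is Lipschitz on the set $\{\max_j|T_j|\le1\}$ and sends $(q_jq_1^j)$ to $q$. Hence $\rho=\|p-q\|$ satisfies
$$\sqrt M\,\mathbb E\rho\le C\sqrt M\Big(\frac1{\sqrt N}+\frac kM\Big)=C\Big(\frac1{\sqrt m}+\frac k{\sqrt M}\Big). \tag{11}$$

Let $\Omega=\{\rho\le M^{-1/2}\}$. By Markov's inequality, (11) also bounds $\mathbb P(\Omega^c)$. Since $M\ge m^2$, we have $\rho\le1/n$ on $\Omega$. Define $\beta$ by Lemma B.2 on $\Omega$, put $\beta=0$ elsewhere, and set $B=b+\ell\beta$.

Both $B$ and $\hat\tau$ are functions of $p$. The bounds (4) hold on $\Omega$, because $1/J$ is Lipschitz on $\mathcal Q$ and $n\ge(1-1/\ell)m$.

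*4. The output angles.* Condition on the calibration angles. For $i\notin\mathcal E$, let
$$\xi_i=\hat x_i+H_i-\alpha_i-\beta\pmod{2\pi}.$$
These variables are conditionally i.i.d., and on $\Omega$ their law is the law $Q$ of Lemma B.2. By that lemma, (10) and (6), their joint conditional law is within
$$C\sqrt M\rho+CMe^{-cm}$$
of $\mathcal N_p^{\otimes(M-k)}$ in total variation. Off $\Omega$ this bound is trivial. Its expectation is controlled by (11).

*5. Coupling.* Steps 2 to 4 of the algorithm use only the angles. Returning to the original law by part 2, we obtain
$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}((\xi_i)_{i\notin\mathcal E}\mid p),\ \mathcal N_p^{\otimes(M-k)}\big)+\mathbb P(\Omega^c)\le\Delta/2,$$
if the constant in $\Delta$ is large enough. Apply a maximal coupling conditionally on $p$, and lift the wrapped normal variables to the line. This gives i.i.d. $N(0,1)$ variables $G_i$, independent of $p$, such that with probability at least $1-\Delta/2$ the event $\Omega$ occurs and
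$$\ell(\hat x_i+H_i)\equiv\bar\mu_i+B+\hat\tau G_i\pmod{2\pi\ell}\qquad\text{for all }i\notin\mathcal E. \tag{12}$$

*6. Unwrapping.* Fix $i\notin\mathcal E$. Within the block, $|\mu_t-\bar\mu_i|\le1/2\le\ell/4$. Except with probability $e^{-cm}$, more than half of its $\varepsilon_t$ lie within $\ell/4$ of $a$. The block median is then within $\ell/2$ of $\bar\mu_i+a$, and so within $\ell$ of $\bar\mu_i+b$.

Also, $|B-b|\le\ell/2$ because $m$ is large. Since $\hat\tau^2\le C/m$, we have $|\hat\tau G_i|\le\ell/2$ except with probability $2e^{-cm}$. The right side of (12) is then within $2\ell<\pi\ell$ of the median, so it is the point selected in step 5. A union bound over the blocks completes the proof of (3) and (4).

*7. Proof of (5).* The Fejér law of degree $K$ gives mass $O(1/(Kx))$ to $\{|U|>x\}$. Since $K=\ell^2$ and the uniform component of $\kappa$ has weight $1/\ell$, we have $\ell U_t\to0$ in probability as $\ell\to\infty$.

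Let $\varepsilon^{(\ell)}$ be the representative in $(-\pi\ell,\pi\ell]$ of $\varepsilon_t+\ell U_t\pmod{2\pi\ell}$. Its law converges weakly to $F$. Its density is a rotated and rescaled copy of $q$. For a test function $\psi$ as in (2) and all large $\ell$, integration by parts and the Cauchy-Schwarz inequality give
$$\{\mathbb E\psi'(\varepsilon^{(\ell)})\}^2\le I_\ell(F)\,\mathbb E\psi^2(\varepsilon^{(\ell)}).$$
Let $\ell\to\infty$ and take the supremum over $\psi$. □

**Proof of Theorem 3.2.** Write $c_\ell,C_\ell$ for the constants of Theorem 3.1. For each fixed $\ell$,
$$e_N(\ell):=C_\ell\big(Me^{-c_\ell m}+m^{-1/2}+M^{-1/2}+2\delta_N^{1/2}\big)\to0 .$$
For large $N$, let $\ell_N$ be the largest $\ell\ge2$ with $\ell(\ell^2+1)\le m$ and $e_N(\ell)\le1/\ell$. Then $\ell_N\to\infty$, and this sequence does not depend on $F$ or $\mu$.

Every $F$ eventually lies in $\mathcal F_{\ell_N}$. Theorem 3.1 then applies, with both $\Delta$ and the remainder in (4) at most $1/\ell_N$. By (5), the bound on $m\hat\tau^2$ in (4) is eventually below $v$. □

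**Proof of Corollary 3.1.** Let $\mathcal E$ be the set of blocks on which $\mu$ is not constant. Then $k=O(1)$, $V_i=0$ outside $\mathcal E$, and $\Delta\to0$.

Extend the $G_i$ independently to all blocks, and put $Y_i^*=\bar\mu_i+B+\hat\tau G_i$. With probability tending to one, $Y=Y^*$ outside $\mathcal E$, and all Haar detail coefficients of $(G_i)$ are smaller than $\sqrt{2\log M}$ in absolute value. We work on this event.

In (a), $\mathcal E$ is empty and no detail coefficient survives. So $\hat\mu$ is constant, and the claim follows.

In (b), each $Y_i$ with $i\in\mathcal E$ is within $\pi\ell$ of a block median, which is $O_P(1)$. Hence $\sum_i(Y_i-Y_i^*)^2=O_P(1)$.

The sequence $(\bar\mu_i)$ has $O(\log M)$ nonzero detail coefficients. When $Y^*$ is thresholded, each of them is estimated with error at most twice the threshold, and all other detail coefficients are estimated exactly. The total squared error is $O_P(\hat\tau^2\log^2M)=O_P(1)$. Soft thresholding is nonexpansive, so the same holds when $Y$ is thresholded.

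The truncation interval has endpoints of size $O_P(1)$. With probability tending to one it contains every $\bar\mu_i+B$, since each level of the step function receives noise of both signs. Therefore $e_t=\hat\mu_t-\mu_t-B$ satisfies
$$\max_t|e_t|=O_P(1),\qquad\sum_te_t^2=O_P(m).$$
Finally, $\hat\sigma_t^2=\sigma_t^2e^{e_t}\cdot N^{-1}\sum_uZ_u^2e^{-e_u}$. By the Cauchy-Schwarz inequality and $\mathbb EZ_t^4<\infty$, the last factor is $1+O_P(\sqrt{m/N})$. This proves (b). □

**Proof of Theorem 4.1.**

(a) Compare $\mu\equiv0$ with the sequence equal to $N^{-1/2}$ on the first $\lfloor M/2\rfloor$ blocks and to $-N^{-1/2}$ on the rest. We have
$$\int\{\sqrt{f(x-u)}-\sqrt{f(x)}\}^2dx\le u^2I(F)/4 .$$
So the Hellinger affinity of the two data laws is at least $\{1-I(F)/(8N)\}^N$, which tends to $e^{-I(F)/8}$.

The affinity of the two centred Gaussian vectors tends to $e^{-1/(8v)}$. Affinity cannot decrease under a randomised map, and it is uniformly continuous in total variation. Hence $1/v\le I(F)$.

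(b) Choose one block uniformly at random. Put $\mu=-u$ on it, where $u>0$, and $\mu=0$ elsewhere. Each of these $M$ data laws has Kullback-Leibler divergence $m(e^{-u}-1+u)/2$ from the law with $\mu\equiv0$. By Fano's inequality, any rule finds the chosen block with probability at most
$$\frac{m(e^{-u}-1+u)/2+\log2}{\log M}. \tag{13}$$
In the centred Gaussian model, the smallest coordinate identifies the block with probability tending to one if
$$\liminf\frac{mu^2}{2v\log M}>1. \tag{14}$$
So (14) must fail whenever (13) stays bounded away from one. Note that $\log M\sim\log N$.

If $A>0$, then (13) has a limit below one for each fixed $u<\delta$. Thus $v\ge Au^2/2$, and we let $u\uparrow\delta$. Since $2/A=e^{-\delta}-1+\delta<\delta^2/2$, we have $A\delta^2/2>2$.

If $A=0$, take $u=(\log M)/m$. Then (13) is at most $1/2+o(1)$, whereas (14) holds for every $v$.

(c) Let $F$ be uniform on $[-1/4,1/4]$, and let $\omega=N^{-\gamma}/4$. Take $\mu_t=\omega\zeta_t$, where the $\zeta_t$ are independent random signs. Every realisation of $(\mu,F)$ belongs to the class.

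Averaged over the signs, the observations $W_t$ have exactly the law produced by $(0,F')$, where $F'\in\mathcal F_\ell$ is the law of $\varepsilon_t+\omega\zeta_t$. With symmetric innovations, the same is true of the returns. Hence
$$T=\frac mv\sum_i(Y_i-\bar Y)^2$$
has the same law in the two situations.

Suppose that the class is Gaussianisable at level $v$. Under $(0,F')$, the law of $T$ approaches $\chi^2_{M-1}$ in total variation, so $T=M+O_P(\sqrt M)$. Under the random signs, it approaches a mixture of noncentral $\chi^2_{M-1}$ laws, with noncentrality $\{1+o_P(1)\}M\omega^2/v$. So
$$T=M+\{1+o_P(1)\}M\omega^2/v+O_P(\sqrt M).$$
Since $M\omega^4=N^{1-4\gamma-o(1)}\to\infty$, the two conclusions contradict each other. □
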